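\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\oO}{\overline\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Observability of the wave equation with variable coefficients from sets of minimal dimension}
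\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least dimension of an observation set for the Dirichlet wave equation in a bounded $C^2$ domain $\Omega\subset\R^n$. The principal coefficients are $C^2$ and independent of time. The potential is bounded, the first order coefficients are Lipschitz, and both may depend on time. For every $T>0$ and $\alpha\in[0,1]$ we construct compact sets $E\subset[0,T]$ and $S\subset\oO$, of dimensions $\alpha$ and $n-\alpha$, and a product measure on $E\times S$ for which the $L^2$ norm of a solution is equivalent to the $L^2\times H^{-1}$ norm of its initial data. The constants depend on the size of the lower order terms, but the measure does not. If this size is bounded in advance, any known observability constant can be kept up to a factor $1+\e$, in any neighborhood of the closure of the known region. No such equivalence holds on a set of Hausdorff dimension less than $n$.
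\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B07, 93B05, 35L05, 28A78

\medskip
\noindent{\bf Key Words}. Observability estimate, wave equation, singular measure, Hausdorff dimension, matrix concentration.

\section{Introduction}

Fix $T>0$, and let $\Omega\subset\R^n$ $(n\ge1)$ be a bounded domain whose boundary $\Gamma$ is of class $C^2$. Write $Q=(0,T)\times\Omega$. Let $h=(h^{jk})$ be a real symmetric matrix with entries in $C^2(\oO)$, positive definite on $\oO$, and set
\[
Lw=\sum_{j,k=1}^n(h^{jk}w_{x_j})_{x_k},\qquad \Box=\partial_t^2-L .
\]
For real coefficients $q\in L^\infty(Q)$, $q_1\in W^{1,\infty}(Q)^n$ and $q_2\in W^{1,\infty}(Q)$, we study the equation
\begin{equation}\label{eq}
\begin{cases}
\Box w=qw+q_1\cdot\nabla w+q_2w_t&\text{in }Q,\\
w=0&\text{on }(0,T)\times\Gamma,\\
w(0)=w_0,\quad w_t(0)=w_1&\text{in }\Omega .
\end{cases}
\end{equation}
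Data in $L^2(\Omega)\times H^{-1}(\Omega)$ give a unique weak solution in $C([0,T];L^2(\Omega))\cap C^1([0,T];H^{-1}(\Omega))$. Put
\[
\cE(w)=|w_0|^2_{L^2(\Omega)}+|w_1|^2_{H^{-1}(\Omega)},\qquad
r=\max\{|q|_{L^\infty},|q_1|_{W^{1,\infty}},|q_2|_{W^{1,\infty}}\}.
\]
The internal observability estimate from a region $\cK\subset Q$ is
\begin{equation}\label{obs}
\cE(w)\le\cC\int_\cK|w|^2\,dxdt .
\end{equation}

For smooth coefficients that do not depend on time, \eqref{obs} is governed by the geometric control condition \cite{BLR,LLTT}. Measurable regions in one space dimension are treated in \cite{HX}. For potentials that depend on time, the geometric control condition is no longer sufficient \cite{LLZZ}, and one relies on Carleman estimates. These give \eqref{obs} for a cylinder $(0,T)\times\omega$, where $\omega$ is a neighborhood of a suitable part of $\Gamma$ \cite{Zhang,FYZ,DZZ}. Following Shao \cite{Shao}, Jena \cite{Jena} removed from the cylinder the interior of a light cone. Fu and Liao \cite{FL} shortened the waiting time and reduced $\cK$ to two pieces,
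\begin{equation}\label{FLregion}
\Big\{|t-T/2|<\delta_1T,\ x\in\omega_0\Big\}\ \cup\ \Big\{|t-T/2|^2<d(x),\ x\in\omega\setminus\omega_0\Big\},
\end{equation}
where $d$ is a convex weight and $\omega_0\subset\omega$. They obtained $\cC=C\exp(\exp(Cr))$. The first piece, which we call a \emph{lid}, may be arbitrarily thin in time. The second, a \emph{shell}, may be arbitrarily thin in space.

Thus there is no positive lower bound for the volume of $\cK$, and \eqref{FLregion} raises two questions. What is the least possible size of an observation set? Can one set be thin in time and in space at once? To allow sets of volume zero, we look for a measure $m$ such that
\begin{equation}\label{two}
\cC^{-1}\cE(w)\le\int|w|^2\,dm\le\cC\,\cE(w).
\end{equation}
The upper bound is automatic in \eqref{obs}. For a singular measure it is the condition under which the observation is defined for all weak solutions and the dual control problem is well posed in the energy space.

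We answer both questions. The least dimension of a set carrying such a measure is $n$. It is attained by products $E\times S$ of a set of times and a set of places, at every point of the line
\[
\dim E+\dim S=n,\qquad 0\le\dim E\le1 .
\]
The lid and the shell correspond to the two ends of this line. One compact product set serves for all lower order terms. Moreover, it suffices to observe the part of it lying in a given neighborhood of the closure of the region of \cite{FL}, with the same waiting time.

Earlier results on null sets are of a different kind. Galkowski and L\'eautaud \cite{GL} observe free waves on an interior hypersurface, using both $w$ and its normal derivative. Castro \cite{Castro} controls the one-dimensional free wave from a moving point. Burq, Germain, Sorella and Zhu \cite{BGSZ} study both inequalities in \eqref{two} for eigenfunctions of flat tori. For heat equations, observation from sets of dimension less than $n$ follows from propagation of smallness \cite{BM}, which gives no estimate uniform in the frequency for waves.

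Our proof has two parts. First we thin Lebesgue measure at random, one dyadic scale at a time. Shmerkin and Suomala \cite{SS} used a construction of this type to obtain measures of dimension $n-1$ whose projections on hyperplanes have bounded densities. The use of matrix concentration in sampling goes back to Rudelson \cite{Rud}, and upper bounds for the Fourier extension operator with random weights, with an $\e$-loss, appear in \cite{Mul}. Here each scale must be controlled at all frequencies without loss. We do this by comparing the observation operator with a matrix of polynomial size, built from the low modes and from finitely many geodesics. This first part handles any bounded family of lower order terms. In the second part we alternate lids and shells on infinitely many scales. The result is a compact product set all of whose neighborhoods satisfy \eqref{obs} for every $r$.

Section 2 states the results and Section 3 gathers the tools. The three theorems are proved in Sections 4, 5 and 6. Two technical lemmas are proved in the appendices.

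\section{Statement of the main results}

We write $\cH^s$ for Hausdorff measure, and $\dim_H$, $\dim_P$ for Hausdorff and packing dimension.

\begin{definition}
Let $\alpha\in[0,1]$. A \emph{pair of type $\alpha$} consists of finite positive measures $\nu$ on $[0,T]$ and $\mu$ on $\Omega$ whose compact supports $E\subset[0,T]$ and $S\subset\oO$ satisfy
\[
\dim_HE=\dim_PE=\alpha,\qquad \dim_HS=\dim_PS=n-\alpha .
\]
We also require that $\nu=dt$ if $\alpha=1$, and that $\mu=dx$ if $\alpha=0$.
\end{definition}

For the pairs constructed below, every weak solution has a trace in $L^2(\nu\otimes\mu)$. It is defined by density in Section 3, and it is the usual restriction when the solution is continuous.

The first theorem says that waves hardly distinguish such a pair from Lebesgue measure.

\begin{theorem}\label{th1}
There is a constant $C=C(\Omega,h,T)$ with the following property. For all $\alpha\in[0,1]$ and $\e>0$ there is a pair $(\nu,\mu)$ of type $\alpha$ such that
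\begin{equation}\label{approx}
\Big|\int_E\int_S\chi|w|^2\,d\mu d\nu-\int_Q\chi|w|^2\,dxdt\Big|\le\e\,e^{Cr}\,|\chi|_{C^2(\overline Q)}\,\cE(w)
\end{equation}
for all $\chi\in C^2(\overline Q)$, all $q,q_1,q_2$ as above, and all weak solutions of \eqref{eq}.
\end{theorem}

\begin{remark}\label{rem1}
Suppose that \eqref{obs} holds with a constant $\cC$ for some family of coefficients with $r\le r_0$. Let $W$ be a neighborhood of $\overline\cK$ in $\overline Q$, and let $\e'>0$. Choose a smooth $\chi$ with $1_\cK\le\chi\le1_W$, and then take $\e$ small. For the same family we obtain
\[
\cE(w)\le(1+\e')\,\cC\int_W|w|^2\,d\mu d\nu .
\]
Also, $\alpha=1$ gives a measure $\mu$ with support of dimension $n-1$ such that $1-\e'\le\int|\varphi|^2d\mu\le1+\e'$ for every normalized Dirichlet eigenfunction $\varphi$ of $L$.
\end{remark}

In the observability estimate of Remark \ref{rem1} the pair depends on $r_0$. To remove this dependence we start from a region of the following kind.

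\begin{condition}\label{cond}
The set $\cK\subset Q$ is measurable and $\overline\cK\subset(0,T)\times\oO$. For each $r_0>0$, estimate \eqref{obs} holds with one constant for all coefficients with $r\le r_0$.
\end{condition}

The slab $(T/3,2T/3)\times\Omega$ satisfies Condition \ref{cond} for all $\Omega$, $h$ and $T$, by the energy estimates in \cite[Lemmas 3.2 and 3.3]{FL}. Under the hypotheses of \cite[Theorem 2.1]{FL}, so does a subset of \eqref{FLregion}: apply that theorem on a slightly shorter interval centered at $T/2$.

\begin{theorem}\label{th2}
Let $\cK$ satisfy Condition \ref{cond}, let $W$ be an open neighborhood of $\overline\cK$ in $(0,T)\times\oO$, and let $\alpha\in[0,1]$. There is a pair $(\nu,\mu)$ of type $\alpha$ such that, for all $q,q_1,q_2$ as above and all weak solutions of \eqref{eq},
\begin{equation}\label{main}
\frac1{\cC(r)}\,\cE(w)\le\int_W|w|^2\,d\mu d\nu\le\int_E\int_S|w|^2\,d\mu d\nu\le Ce^{Cr}\cE(w).
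\end{equation}
The pair and $C$ do not depend on $q,q_1,q_2$, and $\cC(r)$ depends on them only through $r$. In particular, with $W=(0,T)\times\oO$, such a pair exists for all $\Omega$, $h$ and $T$.
\end{theorem}

\begin{remark}
By the usual duality, \eqref{main} gives exact controllability of the adjoint equation in $H^1_0(\Omega)\times L^2(\Omega)$ by forces $f\,\nu\otimes\mu$, where $f\in L^2(\nu\otimes\mu)$ vanishes outside $W$. The sets $E$ and $S$ come from the construction and cannot be prescribed. Our proof gives no explicit formula for $\cC(r)$.
\end{remark}

The last theorem shows that the dimensions cannot be lowered, even for the free equation.

\begin{theorem}\label{th3}
Let $q=q_2=0$ and $q_1=0$, and let $m$ be a finite positive Borel measure on $Q$.

{\rm(i)} Assume that the upper bound in \eqref{two} holds for all solutions that are continuous in $Q$. Then $m(Z)\le C\cH^n(Z)$ for every Borel set $Z\subset Q$. Hence, if $m\neq0$ is concentrated on a product $E\times S$ of Borel sets,
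\[
\dim_HE+\dim_PS\ge n,\qquad \dim_PE+\dim_HS\ge n .
\]

{\rm(ii)} Assume in addition that $n\ge2$ and $m=dt\otimes\mu$. Then $\mu$ vanishes on every Borel set of $\sigma$-finite $\cH^{n-1}$ measure, in particular on every countable union of $C^1$ hypersurfaces.

{\rm(iii)} Let $\Gamma$ and $h$ be $C^\infty$, and assume only that the lower bound in \eqref{two} holds for all smooth solutions. Then $\supp m$ has lower box dimension at least $n$.
\end{theorem}

\section{Some preliminaries}

Extend $h$ to a positive definite $C^2$ matrix on $\R^n$ that is constant outside a compact set. Let $\cG$ be the family of geodesics $\gamma:\R\to\R^n$ of the metric $h^{-1}$ with speed in $[1/2,2]$. The geodesic flow is $C^1$, and $|\dot\gamma|\ge c>0$ and $|\dot\gamma|+|\ddot\gamma|\le C$ for $\gamma\in\cG$.

Let $A=-L$ with Dirichlet conditions, and let $(\varphi_j)$ be an orthonormal basis of $L^2(\Omega)$ with $A\varphi_j=\kappa_j^2\varphi_j$, $\kappa_j>0$. Put $T_1=T+6$, $\T=\R/T_1\mathbb Z$ and $\Theta=(2\pi/T_1)\mathbb Z$. We work in the Hilbert space $X$ of functions
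\[
u=\sum_{\tau\in\Theta}\sum_jc_{\tau j}e^{i\tau t}\varphi_j(x),\qquad
|u|_X^2=\sum_{\tau,j}\big(1+(|\tau|-\kappa_j)^2\big)|c_{\tau j}|^2<\infty .
\]
Its norm is invariant under time translations. The weight is comparable to $1+(\tau^2-\kappa_j^2)^2/(1+\tau^2+\kappa_j^2)$. Therefore, on the dense subspace $H_0^1(\T\times\Omega)$,
\begin{equation}\label{Xnorm}
|u|_X\asymp|u|_{L^2(\T\times\Omega)}+|\Box u|_{H^{-1}(\T\times\Omega)} .
\end{equation}
For a signed measure $\varrho$ on $\T$ we write $\hat\varrho(\tau)=\int e^{-i\tau t}d\varrho$ and $|\hat\varrho|_\infty=\sup_\Theta|\hat\varrho|$.

\begin{lemma}\label{lemX}
{\rm(i)} $|\chi u|_X\le C|\chi|_{C^2}|u|_X$ for $\chi\in C^2(\T\times\oO)$.

{\rm(ii)} $X\subset C(\T;L^2(\Omega))$, and $\big|\int_\T\int_\Omega u\bar v\,dxd\varrho\big|\le C|\hat\varrho|_\infty|u|_X|v|_X$.

{\rm(iii)} Every weak solution $w$ of \eqref{eq} is the restriction to $Q$ of some $u\in X$ with $|u|_X^2\le Ce^{Cr}\cE(w)$.
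\end{lemma}

\begin{proof}
Part (i) follows from \eqref{Xnorm} and the identity
\begin{equation}\label{comm}
\Box(\chi u)=\chi\Box u+2(\chi_tu)_t-2\dv(u\,h\nabla\chi)-u\,\Box\chi .
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_j(\sum_\tau|c_{\tau j}|)^2\le C|u|_X^2$. Expanding $u$ and $v$ then proves (ii).

For (iii), the right-hand side of \eqref{eq} has $H^{-1}(\Omega)$ norm at most $Cr(|w|_{L^2}+|w_t|_{H^{-1}})$. By Gronwall's inequality, $|w(t)|^2_{L^2}+|w_t(t)|^2_{H^{-1}}\le Ce^{Cr}\cE(w)$. Continue $w$ outside $[0,T]$ by the free equation. Let $u=\theta(t)w$, where $\theta\in C_c^\infty(-2,T+2)$ equals $1$ on $[0,T]$. Then $u_{tt}+Au$ has squared norm at most $Ce^{Cr}\cE(w)$ in $L^2(\T;H^{-1}(\Omega))$. It remains to note that $(\kappa_j^2-\tau^2)^2/\kappa_j^2\ge(\kappa_j-|\tau|)^2$.
\end{proof}

The space $X_c=X\cap C(\T\times\Omega)$ contains all finite sums, so it is dense in $X$. If a measure $m$ satisfies $\int|u|^2dm\le C|u|_X^2$ on $X_c$, restriction extends to a bounded map $X\to L^2(m)$. This map commutes with multiplication by $C^2$ functions, so it is local. Together with Lemma \ref{lemX}(iii), it defines the trace of a weak solution.

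For $0<\alpha\le1$ we fix a probability measure $\nu_0$ on $[0,1]$ whose support has box dimension $\alpha$, such that for some $\beta\in(0,1]$
\begin{equation}\label{nu0}
\nu_0(I)\le C|I|^\alpha\quad\text{for all intervals }I,\qquad |\hat\nu_0(\tau)|\le C|\tau|^{-\beta}.
\end{equation}
For $\alpha=1$ we take Lebesgue measure. For $\alpha<1$ we take the image, under $t\mapsto(t+t^2)/2$, of the uniform measure on the symmetric Cantor set in $[0,1]$ with ratio $2^{-1/\alpha}$. The map is bi-Lipschitz on $[0,1]$, which gives the first bound. The second is a theorem of Kaufman \cite{Kau} (see also \cite{MS}): the image of such a Cantor measure under a $C^2$ map with positive second derivative has power Fourier decay.

The next two lemmas are proved in Appendices A and B. In both, $K\subset\Omega$ is compact and $C$ may depend on $K$.

\begin{lemma}\label{lemball}
Let $0<\alpha\le1$. For $x_0\in K$, $\ell>0$ and $u\in X$,
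\[
\int\!\!\int_{B(x_0,\ell)\cap\Omega}|u|^2\,dxd\nu_0\le C\ell^\alpha|u|_X^2 .
\]
\end{lemma}

For $\Lambda\ge1$, let $V_\Lambda\subset X$ be spanned by the $e^{i\tau t}\varphi_j$ with $|\tau|\le2\Lambda$ and $\kappa_j\le4\Lambda$. By the min-max principle, $\dim V_\Lambda\le C\Lambda^{n+1}$.

\begin{lemma}\label{lemray}
Let $b$ be a real Lipschitz function on $\T\times\R^n$ supported in $[-1,2]\times K$, and put
\[
\cR(b)=\sup\Big\{\Big|\int_{-1}^{t_1}b(t,\gamma(t))\,dt\Big|:\ \gamma\in\cG,\ t_1\in[-1,2]\Big\}.
\]
Then for all $\Lambda\ge1$,
\[
\sup_{|u|_X\le1}\Big|\int b|u|^2\Big|\le\sup_{u\in V_\Lambda,\ |u|_X\le1}\Big|\int b|u|^2\Big|+C\cR(b)+C\Lambda^{-1/2}|b|_{W^{1,\infty}} .
\]
\end{lemma}

We also need two known results.

\begin{lemma}[{\cite[Theorem 1.4]{Tropp}}]\label{lemB}
Let $Y_i$ be finitely many independent random Hermitian matrices of size $D$, with $\mathbb EY_i=0$, $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then for $s>0$,
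\[
\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge s\Big)\le2D\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.1]{FL}}]\label{lemFL}
Let $B$ be a ball. Assume that $d\in C^2(\overline B)$ satisfies $\frac14h\nabla d\cdot\nabla d\ge d>0$ and
\[
\sum_{j,k,j',k'}\Big[2h^{jk'}(h^{j'k}d_{x_{j'}})_{x_{k'}}-h^{jk}_{x_{k'}}h^{j'k'}d_{x_{j'}}\Big]\xi^j\xi^k\ge4\,h\xi\cdot\xi\qquad\text{on }\overline B\times\R^n .
\]
Let $I$ be an interval with $|I|>2\max_{\overline B}\sqrt d$, and let $\omega$ be the intersection of $B$ with a neighborhood of $\partial B$. Then \eqref{obs} holds for equation \eqref{eq} posed in $I\times B$, with $\cK=I\times\omega$ and $\cC=C\exp(\exp(Cr))$.
\end{lemma}

\section{Proof of Theorem \ref{th1}}

The proof has five steps.

\medskip
{\bf Step 1.} We isolate the thinning procedure.

\begin{proposition}\label{thin}
Let $K\subset\R^p$ be compact and $0<\alpha\le1$. Let $\cN$ be a seminorm on the real $C^2$ functions supported in $K$. Assume that there are $C,c>0$ with the following properties.

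{\rm(a)} $|\int f|\le C\cN(f)$ and $\cN(f)\le C|f|_{L^\infty}(\operatorname{diam}\supp f)^\alpha$.

{\rm(b)} For each $\Lambda\ge1$ there is a linear map $\cM_\Lambda$ into the Hermitian matrices of some size at most $C\Lambda^C$, such that $\cM_\Lambda f\ge0$ whenever $f\ge0$, and
\[
\|\cM_\Lambda f\|\le\cN(f)\le C\|\cM_\Lambda f\|+C\Lambda^{-c}|f|_{C^2}.
\]
Let $a\ge0$ be smooth and supported in the interior of $K$, and let $0<\e\le1$. Then there are $f_k\ge0$ with $\cN(f_k-a)\le\e$, a subsequence of which converges weakly to a measure whose support has upper box dimension at most $p-\alpha$.
\end{proposition}

\begin{proof}
Let $\phi$ be the tensor product of centered cubic B-splines, and put $\phi_{k,i}(x)=\phi(2^kx-i)$ for $i\in\mathbb Z^p$. Thus $\phi\ge0$ is $C^2$, $\supp\phi=[-2,2]^p$, $\int\phi=1$ and $\sum_i\phi_{k,i}=1$. The refinement mask in each variable is $(1,4,6,4,1)/8$. Hence any sum $\sum_ic_i'\phi_{k-1,i}$ equals $\sum_ic_i\phi_{k,i}$, where each $c_i$ is a convex combination of the old coefficients.

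Put $H_k=2^{k\alpha}k^{-4}$. Take $k_0$ so large that $H_k$ increases for $k\ge k_0$, that $H_{k_0}\ge\max a$, and that
\[
f_{k_0}=\sum_ia(2^{-k_0}i)\,\phi_{k_0,i}
\]
is supported in $K$ and satisfies $\cN(f_{k_0}-a)\le\e/2$. This is possible by (a), since $f_{k_0}\to a$ uniformly as $k_0\to\infty$.

Suppose that $f_{k-1}$ has been constructed, with coefficients in $[0,H_{k-1}]$ and with $\cN(f_{k-1}-a)\le\e$. Write $f_{k-1}=\sum_ic_i\phi_{k,i}$, keeping only the terms with $c_i>0$. Then $c_i\le H_k$. Let $\xi_i\in\{0,1\}$ be independent with $\mathbb E\xi_i=c_i/H_k$, and set
\[
f_k=H_k\sum_i\xi_i\phi_{k,i}.
\]
Then $\supp f_k\subset\supp f_{k-1}$ and $|f_k-f_{k-1}|_{C^2}\le C2^{3k}$. Take $\Lambda=2^{4k/c}$. We have
\[
\cM_\Lambda(f_k-f_{k-1})=\sum_iY_i,\qquad Y_i=(H_k\xi_i-c_i)\,\cM_\Lambda\phi_{k,i},\qquad\mathbb EY_i=0 .
\]
By (a) and (b), $0\le\cM_\Lambda\phi_{k,i}\le C2^{-k\alpha}$. So $\|Y_i\|\le Ck^{-4}$, and
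\[
\sum_i\mathbb EY_i^2\le CH_k2^{-k\alpha}\sum_ic_i\,\cM_\Lambda\phi_{k,i}=Ck^{-4}\cM_\Lambda f_{k-1}\le Ck^{-4}(\cN(a)+1).
\]
The matrices have size at most $e^{Ck}$. Apply Lemma \ref{lemB} with $s=C_1k^{-3/2}$ and $C_1$ large. With positive probability $\|\sum_iY_i\|\le C_1k^{-3/2}$, and we fix such an outcome. By (b),
\[
\cN(f_k-f_{k-1})\le C_2k^{-3/2},
\]
where $C_2$ depends on neither $k$ nor $k_0$. If $k_0$ is so large that $C_2\sum_{k>k_0}k^{-3/2}\le\e/2$, then $\cN(f_k-a)\le\e$ and the induction continues.

By (a), $\int f_k\le C$. Hence a subsequence converges weakly. The same bound shows that $f_k$ has at most $C2^{kp}/H_k=C2^{k(p-\alpha)}k^4$ nonzero coefficients for $k>k_0$. The support of the limit lies in every $\supp f_k$, so it is covered by that many cubes of side $2^{2-k}$.
\end{proof}

{\bf Step 2.} Let $\alpha>0$ and let $K\subset\Omega$ be compact. We show that Proposition \ref{thin} applies, with $p=n$, to $\cN=\max\{\cN_1,\cN_2\}$, where
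\[
\cN_1(f)=\sup_{|u|_X\le1}\Big|\int\!\!\int f(x)|u(t,x)|^2dxd\nu_0(t)\Big|,\qquad
\cN_2(f)=\sup_{\gamma\in\cG,\ I}\Big|\int_If(\gamma(t))\,d\nu_0(t)\Big|
\]
and $I$ runs over all intervals. Neither quantity changes when $\nu_0$ is translated.

For the first inequality in (a), test $\cN_1$ with a function $u\in C_c^\infty(\Omega)$ equal to $1$ on $K$. The second inequality for $\cN_1$ is Lemma \ref{lemball}. For $\cN_2$, divide $[0,1]$ into a bounded number of intervals, on each of which some linear function of $\gamma(t)$ of norm one has derivative at least $c>0$. In each of them, the times at which $\gamma$ lies in a given ball of radius $\ell$ belong to an interval of length $C\ell$. Now use \eqref{nu0}.

For (b), put $s=\Lambda^{-1/8}$. Let $\nu_s$ be the convolution of $\nu_0$ with a standard mollifier supported in $[-s,s]$, and let $b(t,x)=\nu_s(t)f(x)$. Then
\begin{equation}\label{bLip}
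|b|_{W^{1,\infty}}\le C\Lambda^{1/4}|f|_{C^2}.
\end{equation}
By \eqref{nu0}, $|\hat\nu_0(\tau)-\hat\nu_s(\tau)|\le C\min\{s|\tau|,|\tau|^{-\beta}\}\le Cs^{\beta/2}$. Applying Lemma \ref{lemX} to $fu$ and $u$, we get
\begin{equation}\label{N1}
\cN_1(f)\le\sup_{|u|_X\le1}\Big|\int b|u|^2\Big|+Cs^{\beta/2}|f|_{C^2}.
\end{equation}
Translating $\nu_0$ by at most $s$ changes $\int_If(\gamma)\,d\nu_0$ by at most $C(s+s^\alpha)|f|_{C^1}$. Hence
\begin{equation}\label{N2}
\cN_2(f)\le2\cR(b)+Cs^\alpha|f|_{C^2}.
\end{equation}

Only geodesics that meet $K$ during $[-1,2]$ contribute to $\cR(b)$. For these, the parameters $(\gamma(0),\dot\gamma(0),t_1)$ lie in a bounded subset of $\R^{2n+1}$. The integral $\int_{-1}^{t_1}b(t,\gamma(t))dt$ is a Lipschitz function of the parameters, with constant $C|b|_{W^{1,\infty}}$. Fix a $\Lambda^{-1}$-net of this subset with at most $C\Lambda^{2n+1}$ points.

Let $\cM_\Lambda f$ be block diagonal with two blocks. The first is the matrix of the form $\int b|u|^2$ in an $X$-orthonormal basis of $V_\Lambda$. The second is the diagonal matrix of the integrals $\int_{-1}^{t_1}b(t,\gamma(t))dt$ at the points of the net. The map $\cM_\Lambda$ is linear and preserves positivity. Since $\nu_s$ is an average of translates of $\nu_0$, we have $\|\cM_\Lambda f\|\le\cN(f)$. Moreover,
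\[
\cR(b)\le\|\cM_\Lambda f\|+C\Lambda^{-1}|b|_{W^{1,\infty}}.
\]
Together with Lemma \ref{lemray} and \eqref{bLip}--\eqref{N2}, this proves (b) with $c=\min\{\alpha/8,\beta/16\}$.

\medskip
{\bf Step 3.} Let $0<\e_1\le1$. We construct $\mu$. If $\alpha=0$, put $\mu=dx$.

If $\alpha>0$, choose a smooth partition of unity $1=\sum_{j\ge1}a_j$ on $\Omega$, with $a_j\ge0$ supported in the interior of a compact set $K_j\subset\Omega$, the family $(K_j)$ being locally finite in $\Omega$. Apply Proposition \ref{thin} to each $a_j$, and call the limit measure $\mu^j$. For $u\in X_c$, the function $x\mapsto\int|u(t,x)|^2d\nu_0$ is continuous on $K_j$, so the bound on $\cN_1$ passes to the weak limit. With a small enough tolerance for each $j$, we obtain $\mu^j(\Omega)\le\int a_j+2^{-j}$ and
\[
\Big|\int\!\!\int|u|^2\,(d\mu^j-a_jdx)\,d\nu_0\Big|\le2^{-j}\e_1|u|_X^2 .
\]
Thus $\mu=\sum_j\mu^j$ has mass at most $|\Omega|+1$, and
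\begin{equation}\label{mu}
\Big|\int\!\!\int|u|^2\,(d\mu-dx)\,d\nu_0\Big|\le\e_1|u|_X^2,\qquad u\in X_c .
\end{equation}
The same holds for every translate of $\nu_0$. The support $S$ of $\mu$ lies in $\Gamma\cup\bigcup_j\supp\mu^j$. Since $\dim_P\Gamma=n-1$, we have $\dim_PS\le n-\alpha$.

\medskip
{\bf Step 4.} We construct $\nu$ on $\T$. If $\alpha=1$, put $\nu=dt$. This is $T_1$ times the average of all translates of $\nu_0$.

If $\alpha=0$, we first need a substitute for $\nu_0$. Apply Proposition \ref{thin} with $p=1$, $K=[0,1]$, exponent $1$, and the seminorm $2|\hat f|_\infty$. Property (a) is clear. Property (b) holds for the block diagonal matrix with blocks
\[
\begin{pmatrix}\hat f(0)&\hat f(\tau)\\ \overline{\hat f(\tau)}&\hat f(0)\end{pmatrix},\qquad\tau\in\Theta,\quad|\tau|\le\Lambda .
\]
Starting from a bump $a$ of integral $1$, we get a measure $\nu_0$ with $|\hat\nu_0-\hat a|_\infty\le\e_1$ whose support has box dimension $0$.

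For $0\le\alpha<1$ we now put
\[
\nu=\frac{T_1}N\sum_{j=1}^N\nu_0(\,\cdot-jT_1/N).
\]
Then $\hat\nu=T_1\hat\nu_0$ on $N\Theta$, and $\hat\nu=0$ on the rest of $\Theta$. So $|\hat\nu-\widehat{dt}|_\infty\le2T_1\e_1$ for large $N$. The support of $\nu$ has upper box dimension at most $\alpha$.

Consider the Hermitian form
\[
\mathcal B(u,v)=\int u\bar v\,d\mu d\nu-\int u\bar v\,dxdt .
\]
We estimate $\nu\otimes(\mu-dx)$ by averaging \eqref{mu} over translates, and $(\nu-dt)\otimes dx$ by Lemma \ref{lemX}(ii). In all cases $|\mathcal B(u,u)|\le C\e_1|u|_X^2$ on $X_c$. Hence the trace is defined on $X$, and
\begin{equation}\label{form}
|\mathcal B(u,v)|\le C\e_1|u|_X|v|_X,\qquad u,v\in X .
\end{equation}
The same two estimates give a fact needed in Section 5. If $\nu$ and $\mu'$ are constructed for the same $\alpha$, with possibly different values of $\e_1\le1$, then
\begin{equation}\label{cross}
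\int|u|^2\,d\mu'd\nu\le C|u|_X^2,\qquad C=C(\Omega,h,T).
\end{equation}

{\bf Step 5.} Let $u\in X$ extend $w$ as in Lemma \ref{lemX}(iii). Given $\delta>0$, choose $\eta\in C_c^\infty(0,T)$ and $\rho\in C^\infty(\T)$ with $0\le1_{[0,T]}-\eta\le\rho$ and $\int\rho\le\delta$. By \eqref{form} and Lemma \ref{lemX}, the left-hand side of \eqref{approx} is at most
\[
|\mathcal B(\eta\chi u,u)|+|\chi|_{L^\infty}\Big(|\mathcal B(\rho u,u)|+2\int\rho|u|^2dxdt\Big)\le(C_\delta\e_1+C\delta)|\chi|_{C^2}|u|_X^2 .
\]
Choosing first $\delta$ and then $\e_1$ gives \eqref{approx} for the restriction of $\nu$ to $[0,T]$.

We know that $\dim_PE\le\alpha$ and $\dim_PS\le n-\alpha$. For small $\e_1$, \eqref{form} shows that $\nu\otimes\mu$ does not vanish on $Q$. Theorem \ref{th3}(i), whose proof is independent of this section, then gives $\dim_HE\ge\alpha$ and $\dim_HS\ge n-\alpha$. So the pair is of type $\alpha$.\qed

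\section{Proof of Theorem \ref{th2}}

In this section, neighborhoods are relative to $(0,T)\times\oO$. For compact subsets $Z,Z'$ of this set, write $Z\succ Z'$ if every neighborhood $U$ of $Z$ has the following property: there is a neighborhood $V$ of $Z'$ such that, for each $r_0$,
\[
|w|_{L^2(V)}\le C(U,r_0)\,|w|_{L^2(U)}
\]
for all solutions of \eqref{eq} with $r\le r_0$. This relation is transitive and is preserved when $Z$ is enlarged. By compactness, $Z\succ Z'$ as soon as $Z\succ\{z\}$ for all $z\in Z'$.

\medskip
{\bf Step 1.} We prove local forms of the lid and the shell. There is $M\ge\sqrt n$ such that the following holds for all small $\ell$, all $x_0\in\oO$, and all $t_0$ with $I=[t_0-M\ell,t_0+M\ell]\subset(0,T)$.

\emph{Lid.} If $|t_1-t_0|\le\ell$, then
\begin{equation}\label{lid}
\{t_1\}\times\big(\overline B(x_0,M\ell)\cap\oO\big)\succ\{(t_0,x_0)\}.
\end{equation}

\emph{Shell.} If $D$ is an open cube of side $\ell$ and $x_0\in\overline{D\cap\Omega}$, then
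\begin{equation}\label{shell}
I\times\partial(D\cap\Omega)\succ\{(t_0,x_0)\}.
\end{equation}

Let $P=\Box-q-q_1\cdot\nabla-q_2\partial_t$. Its transpose $P^*$ has bounded lower order coefficients.

For \eqref{lid}, the case $t_1=t_0$ is trivial, and by symmetry we may assume $t_1<t_0$. Let $V$ be a small neighborhood of $(t_0,x_0)$ and let $g\in L^2(V)$. Let $\varphi$ be the Dirichlet solution of $P^*\varphi=g$ that vanishes at all times later than $V$. Its energy norm is at most $C|g|_{L^2}$. By finite speed of propagation, for $M$ large and $t$ near $t_1$, the support of $\varphi(t)$ lies in $\overline B(x_0,M\ell)$. Let $\theta(t)$ pass smoothly from $0$ to $1$ in a very short interval around $t_1$. Since $\int wP^*(\theta\varphi)=0$,
\[
\int wg=-\int w\,(2\theta'\varphi_t+\theta''\varphi+q_2\theta'\varphi).
\]
The last bracket is supported in $U$, and its $L^2$ norm is at most $C|g|_{L^2}$. This proves \eqref{lid}.

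For \eqref{shell}, put $G=D\cap\Omega$. We may assume $x_0\in G$. Choose $\psi\in C_c^\infty(G)$, equal to $1$ near $x_0$, with $I\times\supp\nabla\psi\subset U$. Let $B=B(x_0,2\sqrt n\,\ell)$. Extend the lower order coefficients to $I\times B$ with norms at most $Cr$, and extend $v=\psi w$ by zero. Then $v$ vanishes near $\partial B$, and
\[
Pv=-2\dv(w\,h\nabla\psi)+wL\psi-w\,q_1\cdot\nabla\psi
\]
has norm at most $C|w|_{L^2(U)}$ in $L^2(I;H^{-1}(B))$. Write $v=v_1+v_2$, where $v_1$ is the Dirichlet solution in $I\times B$ with this source and zero initial data. Then $|v_1|_{L^2(I\times B)}\le C|w|_{L^2(U)}$. Also $Pv_2=0$, and $v_2=-v_1$ near $\partial B$.

Take $x_1$ with $|x_1-x_0|=3\sqrt n\,\ell$, and put
\[
d(x)=2\,h(x_0)^{-1}(x-x_1)\cdot(x-x_1).
\]
On $\overline B$ we have $\frac14h\nabla d\cdot\nabla d=(2+O(\ell))d$ and $\sqrt d\le C\ell$. The quadratic form in Lemma \ref{lemFL} equals $(8+O(\ell))h\xi\cdot\xi$. So that lemma applies if $\ell$ is small and $M$ is large, uniformly in $x_0$. With the energy estimate, it gives $|v_2|_{L^2(I\times B)}\le C|v_1|_{L^2(I\times B)}$. This proves \eqref{shell}.

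\medskip
{\bf Step 2.} Choose $\eta>0$ so small that every point of $\R\times\oO$ within distance $2\eta$ of $\overline\cK$ belongs to $W$. We construct compact sets $E^*\subset(0,T)$ and $S^*\subset\oO$, of upper box dimensions at most $\alpha$ and $n-\alpha$, such that
\begin{equation}\label{skel}
(E^*\times S^*)\cap\overline B(z,\eta)\succ\{z\}\qquad\text{for all }z\in[\eta,T-\eta]\times\oO .
\end{equation}

Let $\ell_j=\ell_0/(j+1)!$, where $\ell_0\le\eta/(4M)$ is small enough for Step 1. Start from $E_0=[\eta,T-\eta]$ and $S_0=\oO$. Call $j\ge0$ a shell index if $\lfloor(j+1)\alpha\rfloor>\lfloor j\alpha\rfloor$, and a lid index otherwise. The shell indices have density $\alpha$. Let $N_j$ and $N_j'$ be the least numbers of intervals and cubes of side $\ell_j$ that cover $E_j$ and $S_j$, respectively.

At a lid index, let $E_{j+1}\subset E_j$ consist of at most $N_j$ points, such that each point of $E_j$ is within $\ell_j$ of one of them. Let $S_{j+1}=\{x\in\oO:\dist(x,S_j)\le M\ell_j\}$. Since $\ell_j/\ell_{j+1}=j+2$,
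\[
N_{j+1}\le N_j,\qquad N'_{j+1}\le C(j+2)^nN_j' .
\]
At a shell index, let $E_{j+1}=\{t:\dist(t,E_j)\le M\ell_j\}$. Let $S_{j+1}$ be the union of the sets $\partial(D\cap\Omega)$, over the open cubes $D$ of the grid of mesh $\ell_j$ for which $\overline{D\cap\Omega}$ meets $S_j$. Since $\partial(D\cap\Omega)\subset\partial D\cup(\Gamma\cap\overline D)$,
\[
N_{j+1}\le C(j+2)N_j,\qquad N'_{j+1}\le C(j+2)^{n-1}N_j' .
\]
As $\log(1/\ell_j)\sim j\log j$, these inequalities give
\begin{equation}\label{count}
N_j\le\ell_j^{-\alpha-o(1)},\qquad N_j'\le\ell_j^{-(n-\alpha)-o(1)} .
\end{equation}

Let $E_j'$ and $S_j'$ be the closed $2M\ell_j$-neighborhoods of $E_j$ and $S_j$ in $\R$ and $\oO$. Both sequences decrease, and $E_0'\subset(0,T)$. Put $E^*=\bigcap_jE_j'$ and $S^*=\bigcap_jS_j'$. Since $\log\ell_{j+1}/\log\ell_j\to1$, the bounds on the dimensions follow from \eqref{count}.

Put $Z_j=E_j\times S_j$. By \eqref{lid} or \eqref{shell},
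\[
Z_{j+1}\cap\overline B(z,2M\ell_j)\succ\{z\}\qquad\text{for all }z\in Z_j .
\]
Since $2M\sum_j\ell_j\le\eta$, transitivity gives $Z_j\cap\overline B(z,\eta)\succ\{z\}$ for all $j$ and all $z\in Z_0$. By compactness, any open neighborhood of $(E^*\times S^*)\cap\overline B(z,\eta)$ contains $(E_j'\times S_j')\cap\overline B(z,\eta)$ for large $j$. It is then a neighborhood of $Z_j\cap\overline B(z,\eta)$. This proves \eqref{skel}.

\medskip
{\bf Step 3.} Let $Z=\{z\in E^*\times S^*:\dist(z,\cK)\le\eta\}$. Then $Z\subset W$, and $Z\succ\overline\cK$ by \eqref{skel}. For $k\ge1$, let $E^k\subset[0,T]$ and $S^k\subset\oO$ be the closed $1/k$-neighborhoods of $E^*$ and $S^*$. Choose a smooth function $\chi_k:\overline Q\to[0,1]$, equal to $1$ near $Z$ and supported in $W\cap(E^k\times S^k)$. By Condition \ref{cond}, there is $\cC_k$ with
\[
\cE(w)\le\cC_k\int_Q\chi_k|w|^2dxdt\qquad\text{whenever }r\le k .
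\]
Section 4, with $\e$ small enough, provides a pair $(\nu_k,\mu_k)$ of type $\alpha$ such that
\[
\cE(w)\le2\cC_k\int\chi_k|w|^2d\mu_kd\nu_k\qquad\text{whenever }r\le k .
\]
These measures have uniformly bounded masses. Define
\[
\nu=\sum_{k\ge1}2^{-k}\,\nu_k|_{E^k},\qquad \mu=\sum_{k\ge1}2^{-k}\,\mu_k|_{S^k},
\]
except that we keep $\nu=dt$ if $\alpha=1$ and $\mu=dx$ if $\alpha=0$.

The upper bound in \eqref{main} follows from \eqref{cross} and Lemma \ref{lemX}(iii). On $W$ we have $\nu\otimes\mu\ge4^{-k}\chi_k\,\nu_k\otimes\mu_k$. This gives the lower bound with $\cC(r)=2\cdot4^k\cC_k$, where $k=\lfloor r\rfloor+1$.

The set $E^*\cup\bigcup_k(E^k\cap\supp\nu_k)$ is closed, because $E^k$ decreases to $E^*$. Its packing dimension is at most $\alpha$, and for $\alpha<1$ it contains $E=\supp\nu$. Thus $\dim_PE\le\alpha$, and in the same way $\dim_PS\le n-\alpha$. By Theorem \ref{th3}(i), the pair is of type $\alpha$.\qed

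\section{Proof of Theorem \ref{th3}}

{\bf Step 1.} Under the hypothesis of (i), we claim that
\begin{equation}\label{duh}
|u|_{L^2(m)}\le C|\Box u|_{L^1(0,T;H^{-1}(\Omega))},\qquad u\in C_c^2(Q).
\end{equation}
Indeed, for $\e>0$ Duhamel's formula gives
\[
e^{-\e A}u(t)=\int_0^tA^{-1/2}\sin\big((t-s)\sqrt A\big)e^{-\e A}\Box u(s)\,ds .
\]
For each $s$ the integrand is a continuous free solution, with $\cE\le C|\Box u(s)|^2_{H^{-1}}$. By Minkowski's inequality, $|e^{-\e A}u|_{L^2(m)}$ is bounded by the right-hand side of \eqref{duh}. By the maximum principle, $|e^{-\e A}u-u|\le\e|Lu|_{L^\infty}$. Letting $\e\to0$ proves the claim.

Choose $\Phi\in C_c^\infty(\R^{1+n})$ with $\Phi_{x_1}=1$ on the unit ball. For $z_0\in Q$ and small $\ell$, put $u(z)=\Phi_{x_1}((z-z_0)/\ell)$. Then $\Box u$ is the spatial divergence of a field bounded by $C/\ell$ and supported in $B(z_0,C\ell)$. So \eqref{duh} gives $m(B(z_0,\ell))\le C\ell^n$, and therefore $m\le C\cH^n$ by \cite[Theorem 6.9]{Mat}. The inequality $\dim_H(E\times S)\le\dim_HE+\dim_PS$ of \cite[Theorem 8.10]{Mat}, and its symmetric form, complete the proof of (i).

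\medskip
{\bf Step 2.} We prove (ii) by testing on wave packets. Fix $x_0\in\Omega$. Let $\gamma$ be a unit speed geodesic with $\gamma(T/2)=x_0$, and put $\xi=h(\gamma)^{-1}\dot\gamma$. Then $\xi\cdot\dot\gamma=1$ and $\dot\xi_j=-\frac12h_{x_j}(\gamma)\xi\cdot\xi$. For small $\delta$, set
\[
u=a\,e^{i\Psi/\delta^2},\qquad \Psi=\xi(t)\cdot y,\qquad a=\theta(t)g(y/\delta),\qquad y=x-\gamma(t).
\]
Here $g\in C_c^\infty$ equals $1$ on the unit ball, and $\theta$ is a cutoff with short support, equal to $1$ on $[T/2,T/2+c]$.

Let $h_1$ be the first order Taylor polynomial of $h$ at $\gamma(t)$. On $\supp u$, the equations for $(\gamma,\xi)$ give
\[
\Psi_t^2-h_1\xi\cdot\xi=(\dot\xi\cdot y)^2,\qquad \Psi_ta_t-h_1\xi\cdot\nabla a=O(1).
\]
Consequently $u_{tt}-\dv(h_1\nabla u)=\delta^{-2}e^{i\Psi/\delta^2}\rho$, where $\rho$ is supported in $\{|y|\le C\delta\}$ and $|\nabla_x^j\rho|\le C\delta^{-j}$ for $j\le2$. Two integrations by parts against the phase show that this term has $H^{-1}$ norm at most $C\delta^{n/2}$. So does $\dv((h-h_1)\nabla u)$, because $h-h_1=O(\delta^2)$ on $\supp u$. By \eqref{duh},
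\[
\int_0^c\mu\big(B(\gamma(T/2+s),\delta)\big)\,ds\le C\delta^n .
\]
Integrate over the initial direction. The exponential map at $x_0$ is a local $C^1$ diffeomorphism, so for some $c'>0$,
\[
\int_{B(x_0,2c')}\delta^{-n}\mu(B(x,\delta))\,|x-x_0|^{1-n}dx\le C .
\]
By Fubini's theorem and Fatou's lemma, $\int_{B(x_0,c')}|x-x_0|^{1-n}d\mu(x)<\infty$. Since $n\ge2$, it follows that $\mu(B(x_0,\ell))=o(\ell^{n-1})$ for every $x_0\in\Omega$. By \cite[Theorem 6.9]{Mat}, $\mu$ vanishes on sets of finite $\cH^{n-1}$ measure. This proves (ii).

\medskip
{\bf Step 3.} Suppose that (iii) fails. Then, for some $s<n$ and a sequence $\ell\to0$, the set $\supp m$ is covered by $\ell^{-s}$ balls of radius $\ell$ centered in $\overline Q$. Choose $\vartheta\in(s/n,1)$ and an integer $N$ with $N(1-\vartheta)>n$. Put $\Lambda=\ell^{-\vartheta}$.

The solutions $w=\sum_{\kappa_j\le\Lambda}c_j\cos(\kappa_jt)\varphi_j$ form a space of dimension at least $c\Lambda^n$, and $\Lambda^n\ell^s\to\infty$. So for small $\ell$, one of them has $\cE(w)=1$ and vanishes, with all derivatives of order less than $N$, at every center. Elliptic regularity and the Sobolev inequality give $|w|_{C^N(\overline Q)}\le C\Lambda^{N+n}$. By Taylor's formula, $|w|\le C\Lambda^n(\Lambda\ell)^N\to0$ on $\supp m$. This contradicts the lower bound in \eqref{two}.\qed

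\section{Appendix A}

{\bf Proof of Lemma \ref{lemball}.} By Lemma \ref{lemX}(ii), we may assume that $\ell$ is small and that $u$ is a finite sum.

\medskip
{\bf Step 1.} We prove a Morawetz estimate, in the manner of Perthame and Vega \cite{PV}. Let $\tau\in\R$ and $\lambda=(1+\tau^2)^{1/2}$. Let $v\in H^2(\R^n)$ be supported in $\Omega$, and put
\[
F=(L+\tau^2)v,\qquad e=|\nabla v|^2+\lambda^2|v|^2,\qquad J=\int(e+|F|^2).
\]
We claim that
\begin{equation}\label{mor}
\int_{B(x_0,R)}|v|^2\le CR\lambda^{-2}J\qquad\text{for all }R>0 .
\end{equation}
We may take $v$ real and, after an affine change of variables, $x_0=0$ and $h(0)=I$. Let $R_0=K_0/\lambda$, with $K_0\ge1$ to be chosen, and put
\[
J_*=\sup_{R\ge R_0}R^{-1}\int_{B(0,R)}e .
\]
Radii $R\ge1$ contribute at most $J$. For $R_0\le R\le1$, set $\rho=(R^2+|x|^2)^{1/2}$ and $\mathcal L=h\nabla v\cdot\nabla v-\tau^2v^2$.

Suppose that $|\nabla^j\psi|\le C\rho^{-1-j}$ for $j\le2$. Multiplying the equation by $\psi v$ gives
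\[
\int\psi\mathcal L=\frac12\int v^2L\psi-\int\psi Fv .
\]
On $\supp v$ we have $|\psi|\le C\lambda$ and $|L\psi|\le C\rho^{-3}$. Summing over dyadic shells, $\int\rho^{-3}v^2\le C(\lambda R)^{-2}J_*$. Hence
\begin{equation}\label{lag}
\Big|\int\psi\mathcal L\Big|\le CJ+CK_0^{-2}J_* .
\end{equation}
Next multiply the equation by $\nabla\rho\cdot\nabla v$. Since $|\nabla\rho|\le1$ and $|h-I|\,|\nabla^2\rho|\le C$, Rellich's identity gives
\[
\int\nabla^2\rho\,\nabla v\cdot\nabla v=\frac12\int\mathcal L\,\Delta\rho+O(J).
\]
We have $\nabla^2\rho\ge R^2\rho^{-3}I$. Use \eqref{lag} first with $\psi=\Delta\rho$ and then with $\psi=R^2\rho^{-3}$. Since also $R^{-1}\int v^2\le J$, we find
\[
\int R^2\rho^{-3}e\le CJ+CK_0^{-2}J_* ,
\]
with $C$ independent of $K_0$. For $K_0$ large, this gives $J_*\le CJ$, which proves \eqref{mor} for $R\ge R_0$. For $R<R_0$, the one-dimensional Sobolev inequality on segments of length $2R_0$ gives
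\[
\int_{B(0,R)}v^2\le CR\int_{B(0,2R_0)}\big(R_0^{-1}v^2+R_0|\nabla v|^2\big)\le CRR_0^2J_* .
\]
This completes the proof of \eqref{mor}.

\medskip
{\bf Step 2.} Write $u=\sum_\tau e^{i\tau t}(v_\tau+v_\tau')$, where $v_\tau$ contains the modes with $\kappa_j\le2\lambda$ and $v_\tau'$ contains the others. Let $n_\tau^2$ be the contribution of the frequency $\tau$ to $|u|_X^2$. Then
\[
|(L+\tau^2)v_\tau|_{L^2}+|\nabla v_\tau|_{L^2}+\lambda|v_\tau|_{L^2}\le C\lambda n_\tau,\qquad |v_\tau'|_{H_0^1}\le Cn_\tau .
\]
Apply \eqref{mor} to $v_\tau$ times a fixed cutoff in $C_c^\infty(\Omega)$ equal to $1$ near $K$. Apply the one-dimensional Sobolev inequality to $v_\tau'$. Summing over $\tau$, we obtain
\begin{equation}\label{led}
\int_\T\int_{B(x_0,2\ell)}|u|^2dxdt\le C\ell\,|u|_X^2 .
\end{equation}

{\bf Step 3.} By \eqref{Xnorm}, $\Box u=f_0+\partial_tf_1+\dv f_2$, where $f=(f_0,f_1,f_2)$ satisfies $|f|_{L^2}\le C|u|_X$. Cover $[0,1]$ by consecutive intervals $I$ of length $\ell$, and put $D_I=3I\times B(x_0,2\ell)$. Choose $\chi\in C_c^\infty(D_I)$, equal to $1$ on $I\times B(x_0,\ell)$, whose derivatives of order $j$ are $O(\ell^{-j})$. By \eqref{comm}, $\Box(\chi u)=g_0+\partial_tg_1+\dv g_2$, with
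\[
\ell|g_0|+|g_1|+|g_2|\le C(\ell^{-1}|u|+|f|)\,1_{D_I}.
\]
Duhamel's formula reads
\[
(\chi u)(t)=\int_{-\infty}^t\Big[\cos\big((t-s)\sqrt A\big)g_1+A^{-1/2}\sin\big((t-s)\sqrt A\big)(g_0+\dv g_2)\Big]ds .
\]
The operator $A^{-1/2}\dv$ is bounded on $L^2$, and $\|A^{-1/2}\sin(s\sqrt A)\|\le|s|$. Therefore
\[
\sup_{t\in I}\int_{B(x_0,\ell)}|u|^2dx\le C\int_{D_I}\big(\ell^{-1}|u|^2+\ell|f|^2\big)dxdt .
\]
Multiply by $\nu_0(I)\le C\ell^\alpha$, sum over $I$, and use \eqref{led}.\qed

\section{Appendix B}

{\bf Proof of Lemma \ref{lemray}.} We may assume that $u$ is a finite sum.

\medskip
{\bf Step 1.} Let $0<\hbar\le1$. Suppose that $|u|_X\le1$ and that $u$ contains only time frequencies with $1/2\le\hbar|\tau|\le2$. We show that
\begin{equation}\label{band}
\Big|\int b|u|^2\Big|\le C\cR(b)+C\hbar^{1/2}|b|_{W^{1,\infty}} .
\end{equation}
We use the wave packet transform of \cite{CF}, in a form close to that of \cite{Smith}.

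Multiply $u$ by a fixed cutoff in $C_c^\infty(\Omega)$ equal to $1$ near $K$. This changes neither $\int b|u|^2$ nor the range of time frequencies. We can now regard $u$ as a function on $\T\times\R^n$ with $|u|_{L^2}+|\Box u|_{H^{-1}}\le C$. Write
\[
N=n+1,\qquad z=(t,x),\qquad\zeta=(\sigma,\xi),\qquad p(z,\zeta)=h(x)\xi\cdot\xi-\sigma^2 ,
\]
and let $H_p=p_\zeta\cdot\partial_z-p_z\cdot\partial_\zeta$. For a bounded function $g$ supported in the unit ball of $\R^N$, put
\[
\phi[g](y)=(2\pi)^{-N/2}\hbar^{-3N/4}e^{i\zeta\cdot(y-z)/\hbar}g(Y),\qquad Y=\hbar^{-1/2}(y-z).
\]
For each $z$, Plancherel's theorem gives
\begin{equation}\label{plan}
\int|\langle v,\phi[g]\rangle|^2d\zeta=\hbar^{-N/2}\int|v(y)|^2|g(Y)|^2dy .
\end{equation}
Thus $v\mapsto\langle v,\phi[g]\rangle$ is bounded from $L^2$ to $L^2(dzd\zeta)$. This remains true if $g$ depends on $z$ and $\hbar$ and is uniformly bounded.

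Fix a smooth real $g$ with $|g|_{L^2}=1$, and write $\phi=\phi[g]$ and $F(z,\zeta)=\langle u,\phi\rangle$. By \eqref{plan},
\begin{equation}\label{husimi}
\Big|\int b|u|^2-\int b(z)|F|^2dzd\zeta\Big|\le C\hbar^{1/2}|b|_{W^{1,\infty}} .
\end{equation}
Since $h\in C^2$, Taylor's formula at $x$ gives
\begin{equation}\label{taylor}
\hbar^2\Box_y\phi=p\,\phi+\hbar^{1/2}\big(p_z\cdot\phi[Yg]-ip_\zeta\cdot\phi[\nabla g]\big)+\hbar\sum_{|\mathbf k|\le2}\zeta^{\mathbf k}\phi[g_{\mathbf k}],
\end{equation}
where the $g_{\mathbf k}$ depend on $z$ and $\hbar$, are uniformly bounded, and are supported in the unit ball. Direct differentiation gives
\[
\hbar^{1/2}\phi[Yg]=-i\hbar\,\partial_\zeta\phi,\qquad-i\hbar^{1/2}\phi[\nabla g]=i\hbar\,\partial_z\phi-\zeta\phi .
\]
So the first two terms on the right of \eqref{taylor} add up to $-p\phi+i\hbar H_p\phi$.

Below, $G_0,G_1,G_2$ denote functions of norm at most $C$ in $L^2(dzd\zeta)$, and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. The bound on $|\Box u|_{H^{-1}}$ gives $\hbar^2\langle\Box u,\phi\rangle=\hbar\langle\zeta\rangle G_0$. Pairing $u$ with the two forms of \eqref{taylor}, we get
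\begin{equation}\label{twoeq}
pF=\hbar^{1/2}\langle\zeta\rangle^2G_1,\qquad pF+i\hbar H_pF=\hbar\langle\zeta\rangle^2G_2 .
\end{equation}
Multiply the second equation by $\overline F$ and take imaginary parts. This yields
\begin{equation}\label{transp}
\big|H_p|F|^2\big|\le2\langle\zeta\rangle^2|G_2|\,|F| .
\end{equation}

Both $\sigma$ and $\mathsf v=(h\xi\cdot\xi)^{1/2}/|\sigma|$ are constant along $H_p$. Choose a smooth function $\chi$ of $(|\sigma|,\mathsf v)$, with values in $[0,1]$, supported in $[1/4,4]\times[1/2,2]$ and equal to $1$ on $[1/3,3]\times[2/3,3/2]$. For fixed $\zeta$, the Fourier transform of $F$ in $z$ is $\hat u(\omega)$ times a multiple of $\hat g(\hbar^{-1/2}(\zeta-\hbar\omega))$. Since $\hat g$ decays rapidly, the mass of $|F|^2$ where $|\sigma|\notin[1/3,3]$ is $O(\hbar)$. On the rest of $\{\chi\ne1\}$ we have $|p|\ge c\langle\zeta\rangle^2$. So the first equation in \eqref{twoeq} gives
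\begin{equation}\label{conc}
\int(1-\chi)|F|^2dzd\zeta\le C\hbar .
\end{equation}

For $(z,\zeta)\in\supp\chi$, parametrize by $t$ the integral curve of $H_p$ through $(z,\zeta)$. It projects to a geodesic $\gamma\in\cG$. Let $\theta\in C_c^\infty(-2,3)$ equal $1$ on $[-1,2]$, and define
\[
\psi(z,\zeta)=-\frac{\theta(t)\chi}{2\sigma}\int_{-1}^tb(s,\gamma(s))\,ds .
\]
This function is Lipschitz with compact support, and $|\psi|\le C\cR(b)$. Since $H_pt=-2\sigma$, we have $|H_p\psi-\chi b|\le C\cR(b)$. The field $H_p$ is divergence free, so \eqref{transp} gives
\[
\Big|\int\chi b|F|^2\Big|\le C\cR(b)+\Big|\int\psi\,H_p|F|^2\Big|\le C\cR(b).
\]
With \eqref{husimi} and \eqref{conc}, this proves \eqref{band}.

\medskip
{\bf Step 2.} Now assume only that $|u|_X\le1$. Choose real smooth functions $\vartheta_0$ and $\vartheta$, supported in $\{|\tau|\le2\}$ and $\{1/2\le|\tau|\le2\}$, with $\vartheta_0(\tau)^2+\sum_{j\ge1}\vartheta(2^{-j}\tau)^2=1$. Put
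\[
\Pi_0=\vartheta_0(D_t/\Lambda),\qquad\Pi_j=\vartheta(2^{-j}D_t/\Lambda),\qquad u_j=\Pi_ju .
\]
Then $\sum_j|u_j|_X^2=|u|_X^2$. The first moment of the convolution kernel of $\Pi_j$ gives $\|[\Pi_j,b]\|_{L^2\to L^2}\le C2^{-j}\Lambda^{-1}|b|_{W^{1,\infty}}$. Hence
\[
\int b|u|^2=\sum_{j\ge0}\int b|u_j|^2+O\big(\Lambda^{-1}|b|_{W^{1,\infty}}\big).
\]
By \eqref{band} with $\hbar=2^{-j}/\Lambda$, the terms with $j\ge1$ sum to at most $C\cR(b)+C\Lambda^{-1/2}|b|_{W^{1,\infty}}$ in absolute value. Finally, the modes of $u_0$ outside $V_\Lambda$ have $\kappa_j-|\tau|\ge2\Lambda$. So $u_0$ differs from its projection on $V_\Lambda$ by at most $C/\Lambda$ in $L^2$, and the lemma follows.\qed

\end{document}
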